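# ESTIMATION OF SOLUTIONS OF REGULAR VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

A function is observed in Gaussian white noise of level $\varepsilon$ on a smooth bounded domain $D\subset R^d$, $d\ge2$. In a larger domain it solves a known regular scalar variational problem and obeys a known $C^1$ bound, but its boundary values are unknown. For every $C^4$ integrand we find the order of the minimax $L_p(D)$ risk, $1\le p\le\infty$. For $p=2$ it is $\varepsilon(\ln\frac1\varepsilon)^{(d-1)/2}$. This is smaller than the risk for analytic functions of $d$ variables, although the solutions need not be analytic. For smooth simply connected plane domains we also find the exact constant in the $L_2$ risk, which is given by a conformal modulus. For $d\ge3$ a Hölder continuous nonlinearity can raise the $L_2$ risk to $\varepsilon(\ln\frac1\varepsilon)^{d/2}$. This is the worst possible order under standard growth and monotonicity conditions.

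AMS subject classifications: 62G05, 62G20, 35J20.

Keywords and phrases: Minimax risk, Exact constants, Elliptic equations, Conformal modulus.

## 1 Introduction

This paper studies the estimation of a function which solves a known elliptic equation. Let $D$ and $G$ be bounded domains in $R^d$, $d\ge2$, where $\bar D\subset G$ and $D$ has a smooth boundary. An unknown function $u$ from a class $\mathbf F$ of functions on $G$ is observed on $D$ only:

$$dX(x)=u(x)\,dx+\varepsilon\,dW(x),\qquad x\in D,$$

where $dW$ is Gaussian white noise. With $\|\cdot\|_p$ denoting the norm of $L_p(D)$, put

$$\Delta_p(\mathbf F)=\inf_{\hat u}\sup_{u\in\mathbf F}\mathbf E_u\|\hat u-u\|_p,\qquad L=\ln(1/\varepsilon).$$

For classes of bounded analytic functions, $\Delta_p$ exceeds $\varepsilon$ only by a logarithmic factor. In $d$ variables $\Delta_2\asymp\varepsilon L^{d/2}$ (see Ibragimov [1], [2]). Ibragimov motivates these classes in [1] by Hilbert's expectation that solutions of regular variational problems are analytic. We ask how well those solutions themselves can be estimated.

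The theory of analytic classes does not answer this question. Solutions may have only finitely many derivatives when the integrand is not analytic. Also, the set of solutions is in general not convex, so one cannot simply project on a fixed basis. We consider two settings.

**Problem I** Let $\Psi(x,z,\xi)\in C^4(R^d\times R\times R^d)$ be regular in Hilbert's sense, that is, $\Psi_{\xi\xi}$ is everywhere positive definite. An *extremal* is a locally Lipschitz weak solution of

$$\mathcal E(u)=-\operatorname{div}\Psi_\xi(x,u,\nabla u)+\Psi_z(x,u,\nabla u)=0 .$$

The class $\mathbf F$ consists of the extremals $u$ which are defined in some neighbourhood of $\bar G$, depending on $u$, and satisfy $|u|+|\nabla u|<M$ on $\bar G$.

**Problem II** The class $\mathbf F$ consists of the weak solutions $u\in W^{1,2}_{loc}(G)$, scalar or vector valued, of

$$-\operatorname{div}A(x,u,\nabla u)+B(x,u,\nabla u)=0$$

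with $\|u\|_{L_2(G)}\le M$. The functions $A,B$ are measurable in $x$, continuous in $(z,\xi)$, and bounded by $\Lambda(1+|z|+|\xi|)$. Their values at $(x,z,\xi)$ and $(x,z',\xi')$ satisfy

$$\begin{aligned}&|A-A'|\le\Lambda(|z-z'|+|\xi-\xi'|),\\ &(A-A')\cdot(\xi-\xi')+(B-B')\cdot(z-z')\ge\Lambda^{-1}|\xi-\xi'|^2-\Lambda|z-z'|^2.\end{aligned}\tag{1.1}$$

In both problems the equation, $G$ and $M$ are known, and $\mathbf F$ is assumed to be nonempty. Section 2 gives the order of $\Delta_p$ in Problem I. Section 3 gives the exact asymptotics of $\Delta_2$ in Problem I for smooth simply connected plane domains. Section 4 finds the largest possible order of $\Delta_2$ in Problem II for $d\ge3$.

Positive constants $C,c$ do not depend on $\varepsilon$ or on the unknown function, and may change from line to line. We write $\|\cdot\|_U$ for the norm of $L_2(U)$.

## 2 Smooth variational problems

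**Theorem 2.1** *In Problem I, as $\varepsilon\to0$,*

$$\begin{aligned}\Delta_p(\mathbf F)&\asymp\varepsilon L^{d/2-1/p},&&1\le p<\infty,\ (d,p)\ne(2,1),\\ \Delta_1(\mathbf F)&\asymp\varepsilon\ln L,&&d=2,\\ \Delta_\infty(\mathbf F)&\asymp\varepsilon L^{d/2}(\ln L)^{1/2}.\end{aligned}\tag{2.1}$$

*The implied constants are determined by $\Psi,D,G,M$ and $p$.*

Thus the critical exponent $p=4$ of [1, Theorem 2.1] is replaced by $p=2/d$.

Minimax results for regression constrained by a differential equation, such as [3], [4], concern Sobolev classes and give power rates. Recovery from exact data with unknown boundary values is studied in [5]. The closest earlier results are the bounds on widths for the *linear* equation $\operatorname{div}(a\nabla u)=0$ in [6], [7], [8]. Their sharp form is due to Hauck, Ma and Peterseim [9], and it implies the upper bound in (2.1) for that equation when $p=2$. We know of no earlier sharp bounds for nonlinear equations in the present setting.

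**Proof of Theorem 2.1** **Preliminaries.** We use the standard elliptic estimates of [10], [11] freely. By the De Giorgi–Nash and Schauder theorems, $\mathbf F$ is bounded in $C^{3,1/2}$ on compact subsets of $G$. Hence its closure $\bar{\mathbf F}$ in $C^3_{loc}(G)$ is compact.

The linearization of $\mathcal E$ at $v$ is an operator $\mathcal A=\mathcal A_v$ of the form

$$\mathcal Aw=-\operatorname{div}(a\nabla w)+\mathsf c\,w.\tag{2.2}$$

Here $a=a_v=\Psi_{\xi\xi}$ and $\mathsf c=\Psi_{zz}-\operatorname{div}\Psi_{\xi z}$, evaluated along $(x,v,\nabla v)$. The difference of two extremals $u,v$ is annihilated by $\mathcal A_{u,v}=\int_0^1\mathcal A_{v+\theta(u-v)}d\theta$. On compact subsets of $G$, uniformly in $u,v\in\bar{\mathbf F}$, the symmetric matrices $a$ are elliptic and bounded in $C^2$, and $\mathsf c$ is bounded.

Such operators have the unique continuation property [12]. Their Dirichlet eigenvalues therefore decrease strictly as a smooth domain expands. In an expanding family of smooth domains, the Dirichlet problem is thus uniquely solvable in $W^{2,q}$ for all but countably many members. We take $q=2d$.

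Write $|w|_1=|w|+|\nabla w|$ and $|w|_2=|w|_1+|\nabla^2w|$. For an extremal $v$ put $\mathcal Q(w)=\mathcal E(v+w)-\mathcal A_vw$. In nondivergence form $\mathcal E$ has $C^2$ coefficients. Hence $\mathcal Q(0)=0$ and, for bounded $|w|_1,|w'|_1$,

$$|\mathcal Q(w)-\mathcal Q(w')|\le C(|w|_2+|w'|_2)|w-w'|_1+C(|w|_1+|w'|_1)|w-w'|_2 .\tag{2.3}$$

Let $\phi$ be the signed distance to $\partial D$, negative in $D$, and let $D_t=\{\phi<t\}$. Fix $t_0$ so that $\phi$ is smooth on $\{|\phi|\le2t_0\}$ and $\bar D_{2t_0}\subset G$. Every difference $w$ of two elements of $\mathbf F$ satisfies Caccioppoli's inequality

$$\|\eta\nabla w\|_G\le C\|(|\eta|+|\nabla\eta|)w\|_G\tag{2.4}$$

for Lipschitz $\eta$ supported in $\bar D_{2t_0}$.

The first lemma combines the layer-by-layer use of (2.4) in [6], [7], [8] with the repeated covering familiar from the theory of attractors [13].

**Lemma 2.2** *Let $\mathbf F$ be any bounded subset of $L_2(G)$ whose differences $w$ satisfy (2.4).*

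*(a) For $\delta>0$, $0\le t\le t_0$ and $0<h\le t_0$ there is a subspace $S\subset L_2(D_t)$ with $\dim S\le C_\delta h^{1-d}$ such that $\operatorname{dist}(w,S)\le\delta\|w\|_{D_{t+h}}$ for all these $w$.*

*(b) There is an estimator $\tilde u$ with finitely many values, all in $\mathbf F$, such that*

$$\mathbf P_u\{\|\tilde u-u\|_D>\varepsilon(s+1)\}\le\exp(CL^d-s^2/8),\qquad u\in\mathbf F,\ s>0.$$

**Proof** (a) Let $\rho$ be the distance to the complement of $D_{t+h}$, and let $0<\delta'<1$. Cover $D_t$ by the maximal dyadic cubes which meet $D_t$ and whose diameter is at most $\delta'$ times the infimum of $\rho$ over the cube. On each such cube $\rho\ge h/2$, and the diameter is at least $\delta'\rho/4$. So the number of cubes is at most

$$C_{\delta'}\int_{\rho\ge h/2}\rho^{-d}\le C_{\delta'}h^{1-d}.$$

Let $S$ consist of the functions constant on each cube. Poincaré's inequality and (2.4) with $\eta=\rho$ give $\operatorname{dist}(w,S)\le C\delta'\|w\|_{D_{t+h}}$.

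(b) Take $\delta=1/4$ and $h=t_0/k$. Suppose that a subset of $\mathbf F$ has diameter at most $r$ in $L_2(D_{t+h})$. Its projection on $S$ can be cut into $17^{\dim S}$ pieces of diameter at most $r/4$. By (a), their preimages have diameter at most $r/2$ in $L_2(D_t)$.

After $k\asymp L$ steps, leading from $D_{t_0}$ to $D$, we obtain an $\varepsilon$-net in $\mathbf F$ with at most $\exp(CL^d)$ points. Let $\tilde u$ maximize the likelihood over the net. A point at distance $r>\varepsilon$ from $u$ is preferred to the point nearest to $u$ with probability at most $\exp(-(r-\varepsilon)^2/8\varepsilon^2)$. Summing over the net gives (b). ∎

Next we need a substitute for the growth inequalities for polynomials. We use the frequency function of Almgren and of Garofalo and Lin [12].

Let $\mathcal A$ be an operator (2.2) with $a$ symmetric, Lipschitz and uniformly elliptic, and with $\mathsf c$ bounded. Let $w\ne0$ be a $W^{2,2}$ solution of $\mathcal Aw=0$ in $D_{t'}$. Put $\mu=a\nabla\phi\cdot\nabla\phi$ and $Y=a\nabla\phi/\mu$, and let $d\sigma$ be surface measure divided by $|\nabla\phi|$. For $-t_0\le t\le t'$ define

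$$H(t)=\int_{\partial D_t}\mu w^2d\sigma+\int_{D_t}w^2,$$

$$I(t)=\int_{\partial D_t}\mu w\,(Y\cdot\nabla w)\,d\sigma=\int_{D_t}(a\nabla w\cdot\nabla w+\mathsf cw^2).$$

Put $N=I/H+C_0$, where $C_0=1+\sup|\mathsf c|$. Then $NH\ge H+c\|\nabla w\|_{D_t}^2$.

**Lemma 2.3** *We have $H>0$, $(\ln H)'=2N+O(1)$ and $N'\ge-CN$. The same holds for concentric balls, with $\phi=|x|$ and radii in a compact subinterval of $(0,\infty)$.*

**Proof** The divergence theorem and the coarea formula give $H'=2I+O(H)$. Extend $Y$ inwards as a Lipschitz field and integrate over $D_t$ the Rellich identity

$$\operatorname{div}\big((a\nabla w\cdot\nabla w)Y-2(Y\cdot\nabla w)a\nabla w\big)=O(|\nabla w|^2+w^2).$$

This gives $I'=2J+O(NH)$, where $J=\int_{\partial D_t}\mu(Y\cdot\nabla w)^2d\sigma$. Since $I^2\le JH$, wherever $H>0$ we have

$$N'=2(JH-I^2)/H^2+O(N)\ge-CN .$$

Now $H(t')>0$. As $t$ decreases from $t'$, the function $N$ stays bounded, and hence so does $\ln H$. Thus $H$ never vanishes. ∎

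Fix $t_*\le t_0$, let $\mathcal Aw=0$ in $D_{t_*}$, and suppose that $\|w\|_{D_{t_*}}\le e^m\|w\|_D$ with $m\ge1$. Then $H(t')\le C\|w\|_{D_{t_*}}^2$ for some $t'\in(3t_*/4,t_*)$, while $H(t_*/2)\ge\|w\|_D^2$. By the lemma, $N\le Cm$ on $[-t_0,t_*/2]$. Hence $H(s)\le e^{Cmt}H(s-t)$ for $0\le s\le t\le t_*/2$. Integrating in $s$ we get

$$\|w\|_{D_t}\le C\|w\|_D^{1-Ct}\|w\|_{D_{t_*}}^{Ct},\qquad0\le t\le t_*/2.\tag{2.5}$$

Put $\rho_k(x)=\operatorname{dist}(x,\partial D)+1/k$, with $k$ large. Take $t=1/k$ in (2.5) and use interior estimates in the ball of radius $\rho_k(x)$ about $x$. We find that if $\|w\|_D\le\alpha$ and $\|w\|_{D_{t_*}}\le e^{Ck}\alpha$, then

$$\|w\|_{D_{1/k}}\le C\alpha,\qquad|w|+\rho_k|\nabla w|\le C\alpha\rho_k^{-d/2}\ \text{ in }D.\tag{2.6}$$

**Upper bounds.** Fix $0<\delta<1$. By adding and subtracting multiples of an independent white noise, split $X$ into independent observations $X'$ and $X''$ with noise levels $\varepsilon/\sqrt\delta$ and $\varepsilon/\sqrt{1-\delta}$. Randomization is harmless because the loss is convex.

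Construct $\tilde u$ from $X'$ by Lemma 2.2 and put $w=u-\tilde u$. With probability at least $1-\varepsilon^4$,

$$\|w\|_D\le C\varepsilon L^{d/2}.\tag{2.7}$$

Let $U=D_{t_1}$, with a small fixed $t_1$ chosen below. On the space of solutions of $\mathcal A_{\tilde u}h=0$ in $L_2(U)$, restriction to $L_2(D)$ is a compact operator. Let $V$ be the span of its singular vectors with singular values at least $\varepsilon$, and let $\Pi$ be the orthogonal projection of $L_2(D)$ onto $V$. We use a one-step estimator in the manner of Le Cam:

$$\hat u=\tilde u+\Pi(X''-\tilde u),\qquad\hat u-u=(\Pi w-w)+\varepsilon(1-\delta)^{-1/2}Z.\tag{2.8}$$

Given $\tilde u$, the function $Z$ is a standard Gaussian element of $V\subset L_2(D)$. For $v\in V$ we have $\|v\|_U\le e^L\|v\|_D$, so by (2.6)

$$|v|+\rho_L|\nabla v|\le C\rho_L^{-d/2}\|v\|_D.\tag{2.9}$$

*1. The bias.* Suppose that (2.7) holds. Apply (2.5) to $\mathcal A_{u,\tilde u}$ with $t_*=t_0$. For small enough $t_1$ it gives $\|w\|_{D_{3t_1}}\le C\varepsilon^{0.8}$. Hence $\|w\|_{W^{2,q}(D_{2t_1})}\le C\varepsilon^{0.8}$. By (2.3), the function $\mathcal A_{\tilde u}w=-\mathcal Q(w)$ has norm at most $C\varepsilon^{1.6}$ in $L_q(D_{2t_1})$.

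For each $v\in\bar{\mathbf F}$ choose $t\in(t_1,2t_1)$ such that the Dirichlet problem for $\mathcal A_v$ in $D_t$ is uniquely solvable. The inverse operator stays bounded in a neighbourhood of $v$, and finitely many such neighbourhoods cover $\bar{\mathbf F}$. Therefore in $U$

$$w=h+r,\qquad\mathcal A_{\tilde u}h=0,\quad\|h\|_U\le C\varepsilon^{0.8},\quad|r|\le C\varepsilon^{1.6}.$$

The singular vectors are orthogonal in both $L_2(U)$ and $L_2(D)$. So $\|h-\Pi h\|_U\le\|h\|_U$ and $\|h-\Pi h\|_D\le\varepsilon\|h\|_U$. Applying (2.6) to $h-\Pi h$ and (2.9) to $\Pi r$ gives

$$\|w-\Pi w\|_\infty\le CL^{d/2}\varepsilon^{1.6}.$$

If (2.7) fails, we still have $\|w-\Pi w\|_\infty\le CL^{d/2}$. The bias therefore contributes $o(\varepsilon)$ to the risk.

*2. The stochastic term.* By (2.9), $\mathbf EZ^2(x)\le C\rho_L^{-d}(x)$. For $p<\infty$ it follows that

$$\mathbf E\|Z\|_p\le C\sqrt p\Big(\int_D\rho_L^{-dp/2}\Big)^{1/p},$$

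which gives the first two upper bounds in (2.1).

Also by (2.9), $\|\nabla Z\|_\infty\le CL^{d/2+1}\|Z\|_\infty$. So $|Z|\ge\frac12\|Z\|_\infty$ on a set of measure at least $L^{-C}$, and $\|Z\|_\infty\le2L^{C/p}\|Z\|_p$. The choice $p=\ln L$ gives the third bound, as in [1].

**Lower bounds.** We compare with a linear Gaussian model.

**Lemma 2.4** *Let $Z$ be a standard Gaussian element of a finite dimensional space $V_\varepsilon\subset L_2(D)$ of bounded functions. Fix $b>0$ and $u_0$. Suppose that, with probability $1-o(1)$, one can assign to $h=b\varepsilon Z$ measurably an element $u(h)\in\mathbf F$ such that $u(h)-u_0-h$ is uniformly $o(\varepsilon)$ in $L_2(D)$ and $L_p(D)$. Then, uniformly in $s\ge1$,*

$$\Delta_p(\mathbf F)\ge(1-o(1))\,\varepsilon s\,\Big(\mathbf P\big\{b(1+b^2)^{-1/2}\|Z\|_p\ge s\big\}-o(1)\Big).$$

**Proof** For the signal $u_0+h$, the posterior law of $h$ is a shift of the law of $\varepsilon b(1+b^2)^{-1/2}Z$. By Anderson's inequality, every estimator has error at least $\varepsilon s$ with at least the displayed probability. Replacing the signal by $u(h)$ changes the error by $o(\varepsilon)$, and changes the law of the observation by $o(1)$ in total variation. ∎

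Fix $u_0\in\mathbf F$ and a smooth bounded domain $G^+\supset\bar G$ such that $u_0$ is an extremal near $\bar G^+$. Extend the coefficients of $\mathcal A=\mathcal A_{u_0}$ from $G^+$ to $R^d$, keeping the assumptions of Lemma 2.3. Place the origin in $D$. Choose a ball $O\supset\bar G^+$ centred at the origin in which the Dirichlet problem is uniquely solvable, and let $R$ be the inverse of $\mathcal A$ with zero boundary values.

Let $V_k$ be the space of solutions in $O$ which agree on $\partial O$ with a harmonic polynomial $P$ of degree at most $k$. Then $\dim V_k\asymp k^{d-1}$. For $h\in V_k$,

$$\|h\|^2_{W^{1,2}(O)}\le C\|P\|^2_{W^{1,2}(O)}\le Ck\|h\|^2_{L_2(\partial O)},\qquad\|h\|_{W^{2,q}(O)}\le Ck^C\|h\|_{L_2(\partial O)}.$$

So $N\le Ck$ on $\partial O$. By Lemma 2.3 this persists down to a fixed ball inside $D$, and hence

$$\|h\|_{W^{2,q}(O)}\le e^{Ck}\|h\|_D,\qquad h\in V_k.\tag{2.10}$$

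Choose $m\asymp L$ with $e^{Cm}\le\varepsilon^{-0.1}$, and let $h\in V_m$ satisfy $\|h\|_D\le\varepsilon^{0.9}$. By (2.3), with $v=u_0$, the map

$$r\mapsto-R\big(1_{G^+}\mathcal Q(h+r)\big)\tag{2.11}$$

is a contraction of the ball $\|r\|_{W^{2,q}(O)}\le\varepsilon^{1.5}$. Its fixed point gives an extremal $u(h)=u_0+h+r$ in $G^+$, which lies in $\mathbf F$ for small $\varepsilon$.

Thus Lemma 2.4 applies to $V_m$ with $b=1$. The median and the moments of a Gaussian norm are comparable [14]. So it remains to bound a moment of $\|Z\|_p$ from below.

Let $K_k(x,y)$ be the kernel of the projection of $L_2(D)$ onto $V_k$, and put $K_k(x)=K_k(x,x)$. This function increases with $k$, and $\int_DK_k\ge ck^{d-1}$. By (2.10) and (2.6), $K_k\le C\rho_k^{-d}$. Hence, for a small fixed $\theta$ and all large $k$, at least half of the integral comes from the layer

$$\theta/k\le\operatorname{dist}(x,\partial D)\le1/(\theta k).$$

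This layer has measure at most $C/k$, and $K_k\le Ck^d$. It therefore contains a set $E_k$ of measure at least $c/k$ on which $K_k\ge ck^d$.

For $p<\infty$ the set $E_m$ gives

$$\mathbf E\|Z\|_p^p=c_p\int_DK_m^{p/2}\ge cm^{dp/2-1}.$$

For $d=2$, $p=1$, take a geometric sequence of indices $k\le m$ with disjoint layers. Each $E_k$ contributes at least $c$, so the integral is at least $c\ln m$.

Finally let $p=\infty$. Since $\int K_m^2(x,y)\,dy=K_m(x)$, the points $y\in E_m$ at which $Z(y)$ has correlation at least $1/2$ with a given $Z(x)$ form a set of measure at most $Cm^{-d}$. So $E_m$ contains $cm^{d-1}$ points with pairwise correlations below $1/2$. Sudakov's inequality [14], applied to the normalized values at these points, gives $\mathbf E\|Z\|_\infty\ge cm^{d/2}(\ln m)^{1/2}$. ∎

## 3 Variational problems in the plane

In this section $d=2$. For a positive definite matrix field $a$ put $a^0=a/\sqrt{\det a}$. Let $U,U'$ be Jordan domains with $\bar U\subset U'$. Their *potential* $\omega$ minimizes $\int_{U'} a^0\nabla\omega\cdot\nabla\omega$ under the conditions $\omega=0$ on $\bar U$ and $\omega=1$ on $\partial U'$. Write the minimum as $2\pi/\varkappa$.

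The number $\varkappa=\varkappa(U,U';a)$ is the *modulus*: with the metric $a^{-1}$, the ring $U'\setminus\bar U$ is conformally equivalent to $\{1<|\zeta|<e^\varkappa\}$.

**Theorem 3.1** *In Problem I let $d=2$, and let $D$ and $G$ be simply connected with smooth boundaries. Then, as $\varepsilon\to0$,*

$$\Delta_2(\mathbf F)\sim\varepsilon\sqrt{\frac{2L}{\varkappa_*}},\qquad\varkappa_*=\inf_{u\in\mathbf F}\varkappa\big(D,G;\Psi_{\xi\xi}(\cdot,u,\nabla u)\big).\tag{3.1}$$

For minimal surfaces, $\varkappa_*$ is the infimum of the conformal moduli of the graphs of $u\in\mathbf F$ over $G\setminus\bar D$. For $\Psi=\frac12|\xi|^2+\Phi(x,z)$ it is the ordinary modulus of this ring, whatever $\Phi$ and $M$ are.

Exact asymptotics of minimax risks go back to Pinsker [15]. For functions analytic in a strip they were found in [16], [17]. The classes in those papers are ellipsoids. Here the functions which decide the constant differ by about $\varepsilon$ on $D$, but by $\varepsilon^{o(1)}$ near $\partial G$, where the nonlinear terms far exceed the noise. We linearize with an exponential weight to remove these terms.

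**Proof of Theorem 3.1** Let $n(\mathcal A;U,U';\tau)$ be the largest dimension of a space of solutions of $\mathcal Ah=0$ in $L_2(U')$ on which $\|h\|_{U'}\le e^\tau\|h\|_U$. This is the number of singular values of the restriction operator which are at least $e^{-\tau}$.

**Lemma 3.2** *Let $U,U'$ be smooth Jordan domains with $\bar U\subset U'$. Let $\mathcal A=\mathcal A_j$ be operators (2.2) in a fixed neighbourhood of $\bar U'$, with $\mathsf c_j$ uniformly bounded and $a_j$ converging in $C^2$ to a positive definite $a$. Let $\tau=\tau_j\to\infty$, and let $\omega,\varkappa$ correspond to $(U,U';a)$. Then, uniformly in $w$ and $f$:*

*(a) if $\mathcal Aw=0$ in $U'$, $\|w\|_U\le1$ and $\|w\|_{U'}\le e^\tau$, then $\|e^{-\tau\omega}w\|_{U'}\le e^{o(\tau)}$;*

*(b) there is a linear operator $R$ with $\mathcal ARf=f$ in $U'$ and $\|e^{-\tau\omega}Rf\|_{U'}\le e^{o(\tau)}\|e^{-\tau\omega}f\|_{U'}$;*

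*(c) $n(\mathcal A;U,U';\tau)\sim2\tau/\varkappa$.*

**Proof** By the Schauder theory of the Beltrami equation [18, Ch. 15], there are isothermal coordinates $T_j$ for $a_j^0$ near $\bar U'$, converging in $C^2$ to isothermal coordinates $T$ for $a^0$. In the coordinate $T_j$, the substitution $w=(\det a_j)^{-1/4}v$ turns $\mathcal A_j$ into $-\Delta$ plus a uniformly bounded potential, up to a factor bounded above and below.

We use the Carleman–Hörmander inequality (see [19], [20])

$$\int|\bar\partial v|^2e^{2\tau\varphi}\ge\frac\tau2\int\Delta\varphi\,|v|^2e^{2\tau\varphi},$$

valid for real $\varphi\in C^2$ and compactly supported $v$. The same inequality holds for $\partial$, and $\Delta=4\partial\bar\partial$.

Call $\varphi\in C^2$ *admissible* on a compact set if $\operatorname{div}(a^0\nabla\varphi)>0$ there. For $v$ supported in that set and large $j$, two applications of the inequality give

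$$\tau\|e^{\tau\varphi}v\|_{U'}\le C\|e^{\tau\varphi}\mathcal Av\|_{U'},\tag{3.2}$$

because the bounded potential is absorbed by the left side.

(a) Fix $\eta>0$. Take a smooth Jordan domain $U^-$ with closure in $U$ such that the potential $\omega^-$ of $(U^-,U')$ is within $\eta$ of $\omega$. Choose $\chi\in C_0^\infty(U'\setminus\bar U^-)$ equal to one near $\{\omega\le1-\eta\}\setminus U$. The function $\varphi=-\omega^-+\eta|T|^2$ is admissible on the support of $\chi$.

The function $\mathcal A(\chi w)$ is supported in compact subsets of $U$ and of $\{\omega>1-\eta\}$. By Caccioppoli's inequality, the right side of (3.2) for $v=\chi w$ is at most $C_\eta e^{C\eta\tau}$. On $U$ and on $\{\omega>1-\eta\}$ the assumptions bound $e^{-\tau\omega}w$ directly. Since $\eta$ is arbitrary, (a) follows.

(b) Let $\varphi$ be admissible on $\bar U'$. The operator $\mathcal A$ is formally self-adjoint. So (3.2) and the Riesz theorem, applied to the functional $\mathcal Av\mapsto\int fv$, give a linear right inverse with

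$$\|e^{-\tau\varphi}Rf\|_{U'}\le C\tau^{-1}\|e^{-\tau\varphi}f\|_{U'}.\tag{3.3}$$

Admissible functions approximate $\omega$ uniformly on $\bar U'$. Indeed, the potential for a slightly larger outer domain is subharmonic in the coordinate $T$. Mollify it in that coordinate and add a small multiple of $|T|^2$. This proves (b).

(c) For holomorphic functions there is a classical theorem of Erokhin (see [21], or [22, Theorem 1.1] in one variable): the $k$th Kolmogorov width in $C(\bar U)$ of the unit ball of $H^\infty(U')$ is $e^{-(\varkappa+o(1))k}$, where $\varkappa$ is the ordinary modulus.

After arbitrarily small changes of the domains, the uniform and $L_2$ norms of a holomorphic function and of its real part control each other, up to an additive imaginary constant. The modulus is continuous under such changes, and complex dimension $k$ is real dimension $2k$. So (c) holds for the Laplacian.

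Now let $\mathcal A'_j$ have the matrix $a_j$ and the bounded potential $\mathsf c'_j$ for which $\mathcal A_j'(\det a_j)^{-1/4}=0$. Its solutions are $(\det a_j)^{-1/4}$ times harmonic functions of $T_j$. Since $T_j\to T$, (c) holds for $\mathcal A'$.

It remains to compare $\mathcal A$ with $\mathcal A'$. Fix small $s,\delta>0$ and put $U_s=\{\omega<s\}$. We claim that for large $j$

$$n(\mathcal A;U,U';\tau)\le n(\mathcal A';U_s,U';(1+2\delta)\tau).\tag{3.4}$$

Take an admissible $\varphi$ within $\delta s/4$ of $(1+\delta)\omega$. Let $w$ belong to a space which realizes the left side of (3.4). By (a),

$$\|e^{-\tau\varphi}w\|_{U'\setminus U_s}=o(1)\|e^{-\tau\varphi}w\|_U.$$

Let $R'$ be the right inverse (3.3) for $\mathcal A'$, and put $w'=w-R'((\mathsf c'-\mathsf c)w)$. Then $\mathcal A'w'=0$ and

$$\|e^{-\tau\varphi}(w'-w)\|_{U'}\le C\tau^{-1}\|e^{-\tau\varphi}w\|_{U'}.$$

So the map $w\mapsto w'$ is injective, and $\|e^{-\tau\varphi}w'\|_{U'}\le2\|e^{-\tau\varphi}w'\|_{U_s}$. Removing the weight gives (3.4).

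The pair $(U_s,U')$ has modulus $(1-s)\varkappa$, so (3.4) gives the upper bound in (c). For the lower bound, interchange $\mathcal A$ and $\mathcal A'$ in (3.4), and apply it to $(U^-,U')$ with $s$ so small that $\{\omega^-<s\}\subset U$. Then let $\delta\to0$ and $U^-\uparrow U$. ∎

Since $\omega$ is continuous, interior estimates on small discs also give, for any fixed $U''$ with closure in $U'$,

$$\big\|e^{-\tau\omega}|v|_2\big\|_{L_4(U'')}\le e^{o(\tau)}\big(\|e^{-\tau\omega}v\|_{U'}+\|e^{-\tau\omega}\mathcal Av\|_{L_4(U')}\big).\tag{3.5}$$

**Upper bound.** Fix smooth Jordan domains with $\bar D\subset G'$, $\bar G'\subset G''$ and $\bar G''\subset G$. Use the estimator (2.8) with $U=G'$, and put $\varkappa'=\min_{v\in\bar{\mathbf F}}\varkappa(D,G';a_v)$. We show that, uniformly in $u$ and $\tilde u$,

$$\dim V\le(2+o(1))L/\varkappa',\qquad\|w-\Pi w\|_D=o(\varepsilon)\ \text{ under (2.7)}.\tag{3.6}$$

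By compactness it suffices to consider sequences $\varepsilon\to0$ along which $u$ and $\tilde u$ converge in $\bar{\mathbf F}$. The first assertion is then Lemma 3.2(c).

Under (2.7) the two limits agree on $D$, and hence on $G$ by unique continuation. So $\mathcal A_{u,\tilde u}$ and $\mathcal A_{\tilde u}$ have the same limiting matrix. Let $\omega$ be its potential for $(D,G'')$, and put $\theta=1-\max_{\bar G'}\omega>0$. Lemma 3.2(a) and (3.5), with $\tau=L$, give

$$\big\|e^{-L\omega}|w|_2\big\|_{L_4(G')}\le\varepsilon^{1-o(1)},\qquad\sup_{G'}|w|_1\le\varepsilon^{\theta-o(1)}.$$

By (2.3), the function $f=1_{G'}\mathcal A_{\tilde u}w$ satisfies $\|e^{-L\omega}f\|_{G''}\le\varepsilon^{1+\theta-o(1)}$. Let $r=Rf$, where $R$ is the right inverse of $\mathcal A_{\tilde u}$ from Lemma 3.2(b). Then $\|r\|_D=o(\varepsilon)$ and $\|r\|_{G'}=o(1)$.

The function $h=w-r$ solves $\mathcal A_{\tilde u}h=0$ in $G'$, and $\|h\|_{G'}=o(1)$. Hence $\|h-\Pi h\|_D=o(\varepsilon)$, which proves (3.6).

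When (2.7) fails the bias is bounded, and this event has probability at most $\varepsilon^4$. Therefore

$$\limsup\frac{\Delta_2^2(\mathbf F)}{\varepsilon^2L}\le\frac2{(1-\delta)\varkappa'}.$$

The matrices $a_v$ are uniformly elliptic in $G$ and converge pointwise when $v$ converges. By the variational definition of the modulus, $\varkappa(D,G';a_v)$ and $\varkappa(D,G;a_v)$ are thus continuous on $\bar{\mathbf F}$, and the first increases to the second as $G'\uparrow G$. Dini's theorem gives $\varkappa'\to\varkappa_*$. Finally let $\delta\to0$.

**Lower bound.** Fix $u_0\in\mathbf F$. Take smooth Jordan domains with $\bar G\subset G^+$ and $\bar G^+\subset G'$, such that $u_0$ is an extremal near $\bar G'$. Apply Lemma 3.2 to $\mathcal A_{u_0}$ and the pair $(D,G')$, with $\tau=(1-\delta)L$. Let $V$ be a space which realizes $n(\mathcal A_{u_0};D,G';\tau)$.

Introduce the norm $[v]=\|e^{-\tau\omega}|v|_2\|_{L_4(G^+)}$. Sobolev's inequality gives $\sup_{G^+}|v|_1\le Ce^\tau[v]$. By (2.3), Lemma 3.2(b) and (3.5), as long as $e^\tau[v]$ and $e^\tau[v']$ are bounded,

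$$\big[R\,1_{G^+}(\mathcal Q(v)-\mathcal Q(v'))\big]\le e^{\tau+o(\tau)}([v]+[v'])\,[v-v'].$$

Let $h\in V$ and $\|h\|_D\le\varepsilon L$. By Lemma 3.2(a) and (3.5), $[h]\le\varepsilon^{1-o(1)}$, so $e^\tau[h]\le\varepsilon^{\delta-o(1)}$. Thus (2.11), with the present $R$, is a contraction of the ball $[r]\le\varepsilon^{1+\delta/2}$.

Its fixed point gives an extremal $u(h)=u_0+h+r$, which tends to $u_0$ in $C^1(\bar G^+)$ and so lies in $\mathbf F$. Since $\omega=0$ on $D$, we have $\|r\|_D=o(\varepsilon)$.

Lemma 2.4 now applies for every $b$. As $\|Z\|_2^2/\dim V\to1$ in probability,

$$\liminf\frac{\Delta_2^2(\mathbf F)}{\varepsilon^2L}\ge\frac{b^2}{1+b^2}\cdot\frac{2(1-\delta)}{\varkappa(D,G';a_{u_0})}.$$

Let $b\to\infty$, $\delta\to0$ and $G'\downarrow G$, and take the supremum over $u_0$. ∎

## 4 Nonsmooth problems

We turn to Problem II, where solutions need not even be continuous.

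**Theorem 4.1** *In Problem II, $\Delta_2(\mathbf F)\le C\varepsilon L^{d/2}$ for small $\varepsilon$. The constant is determined by $D,G,M,\Lambda$ and the number of components of $u$.*

The additional factor $\sqrt L$, compared with Theorem 2.1, cannot be removed when $d\ge3$.

**Theorem 4.2** *Let $\mathbf F$ be the class of Problem II for the scalar equation $\Delta u=g(x,u)$.*

*(a) If $g$ is Lipschitz in $u$, uniformly in $x$, then $\Delta_2(\mathbf F)\le C\varepsilon L^{(d-1)/2}$ for small $\varepsilon$.*

*(b) Let $d\ge3$ and $0<\gamma<1$. There is a bounded continuous $g$, nondecreasing and uniformly Hölder of order $\gamma$ in $u$, such that $\Delta_2(\mathbf F)\asymp\varepsilon L^{d/2}$ for every $M>0$.*

The equation in (b) is the Euler equation of a convex functional. By [9], no linear equation $\operatorname{div}(a\nabla u)=0$ with measurable, symmetric, uniformly elliptic $a$ has this rate.

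**Proof of Theorem 4.1** Subtract the equations for two solutions and test with $\eta^2w$, where $w$ is their difference. By (1.1) we obtain (2.4). Now integrate the tail bound of Lemma 2.2(b). ∎

**Proof of Theorem 4.2** **Upper bounds.** The upper bound in (b) is Theorem 4.1. In (a), a difference $w$ of two solutions satisfies $\Delta w=\mathsf cw$ with $\mathsf c$ bounded. So (2.6) gives $\|w\|_{D_{1/L}}\le C(\|w\|_D+\varepsilon)$.

Let $\Pi$ be the projection on the space $S$ of Lemma 2.2(a), with $t=0$, $h=1/L$ and small $\delta$. Then $\|w\|_D\le2\|\Pi w\|_D+\varepsilon$. Choose $\hat u\in\mathbf F$ to minimize $\|\Pi\hat u-\Pi X\|_D$ to within $\varepsilon$. Its risk is at most $C\varepsilon\sqrt{\dim S}\le C\varepsilon L^{(d-1)/2}$.

**Lower bound.** As in Pliś's counterexample to unique continuation [23], we choose the solutions first and the equation afterwards. Each of about $m^{d-1}$ cells stores $m$ binary digits in one amplitude outside $D$, and the nonlinearity converts them into $m$ separate signals inside $D$. This recalls the bit extraction method of [24].

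We may assume that $\gamma=1-2/\nu$ with an integer $\nu\ge3$. Call a function $w\in C^2$ *$K$-proper* if, pointwise,

$$w\,\Delta w\ge0,\qquad|\Delta w|\le K|w|^\gamma .$$

*1. A pair of solutions in a tube.* Write $x=(y,s)$ with $y=(y_1,y')\in R\times R^{d-2}$. Let $\chi(y')=(1-|y'|^2)_+^\nu$, and choose $\kappa>0$ with $\kappa^2+\Delta\chi/\chi\ge0$ for $|y'|<1$.

Let $\psi$ be an odd function which vanishes outside $(-1,1)$ and is smooth and positive on $(0,1)$. We require $\psi=\sinh\kappa y_1$ for $|y_1|\le1/2$, and $\psi=(1-y_1)_+^\nu$ near $y_1=1$.

The operator $-d^2/dy_1^2+\psi''/\psi$ on $(-1,1)$ has the eigenfunction $\psi$ with eigenvalue zero. Since $\psi$ changes sign, the positive ground state $\psi_0$ has an eigenvalue $-\lambda<0$. At $\pm1$ the Frobenius exponents are $\nu$ and $1-\nu$. Hence $\psi_0\asymp(1-|y_1|)^\nu$, and its extension by zero is $C^2$.

Choose $\alpha>\sqrt\lambda$ with $\alpha^2+\psi''/\psi+\Delta\chi/\chi\ge0$, and put $\beta=\sqrt{\alpha^2-\lambda}<\alpha$. Let $\ell(s)\ge0$ be smooth, equal to $\alpha^2$ for $s\le1$ and to zero for $s\ge2$. Define $f_1,f_0$ by

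$$f_1''=\ell f_1,\quad f_0''=(\ell-\lambda)f_0;\qquad f_1=e^{\alpha s},\quad f_0=e^{\beta s}\ \text{ for }s\le1.$$

Then $f_1$ is increasing and eventually linear, and $f_0$ is bounded. Put

$$P=f_1(s)\psi(y_1)\chi(y'),\qquad Q=f_0(s)\psi_0(y_1)\chi(y').$$

In the tube $\{|y_1|<1,\ |y'|<1\}$ both functions solve $\Delta v=\mathcal Vv$, where $\mathcal V=\ell+\psi''/\psi+\Delta\chi/\chi$. Moreover,

$$\begin{aligned}&\mathcal V\ge0\ \text{ outside the set }\{|y_1|>1/2,\ s>1\},\\ &|Q|\le C|P|\ \text{ on }\{|y_1|\ge1/4,\ s\ge0\},\\ &|\mathcal V|\,(|P|+|Q|)^{2/\nu}\le C(1+s_+).\end{aligned}\tag{4.1}$$

*2. The cells.* Consider a point of $\bar D$ at which $s$ is largest. Over a small cube in the $y$-space about this point, $D$ lies below a smooth graph $s=f(y)$ and contains a layer of fixed thickness under it. For large $m$, place in this cube at least $cm^{d-1}$ disjoint cubic cells of side $20/m$.

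Take a cell with centre $y^0$ and move the origin to $(y^0,f(y^0)+b/m)$, where $b$ is a large constant chosen below. Put $h=m^{-2}$, let $e_2$ be the unit vector in the direction $y_2$, and define

$$P_j(x)=P(x/h-2je_2),\qquad Q_j(x)=Q(x/h-2je_2),\qquad1\le j\le m .$$

Their tubes are disjoint and lie in $\{|y_i|\le3/m\}$. With $\vartheta(t)=(16-t^2)_+^\nu$ put

$$\Gamma=e^m(ms)_+^\nu e^{C_1ms}\,\operatorname{sign}(y_1)\,\vartheta\big(m(|y_1|-h/4)-4\big)\prod_{i=2}^{d-1}\vartheta(my_i).$$

This function is $C^2$ and is supported over the cell. All estimates below are on $\bar G$.

Since $\vartheta''/\vartheta$ is bounded below, a large $C_1$ gives $\Delta\Gamma/\Gamma\ge1$ wherever $\Gamma\ne0$. Also $\Gamma$ is $e^{Cm}$-proper. On the part of each tube where $|y_1|>h/2$ and $s>h$ we have $|\Gamma|\ge ce^mm^{-2\nu}$, whereas $P_j$, $Q_j$ and their Laplacians are $O(m^C)$.

For $\theta\in\{0,1\}^m$ put

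$$v_\theta=\Big(\sum_j2^j\theta_j\Big)\Big(\Gamma+\sum_jP_j\Big)+\sum_j\theta_j\eta_jQ_j ,$$

where the numbers $0<\eta_j\le Ce^{-m}$ are chosen in the next step. We claim that all differences $v_\theta-v_{\theta'}$ are $e^{Cm}$-proper.

Let $\theta\ne\theta'$. Outside the tubes the difference is $t\Gamma$ with $1\le|t|\le2^{m+1}$. In the $j$th tube it is $t\Gamma+v$, where $v=tP_j+(\theta_j-\theta'_j)\eta_jQ_j$. There are two cases.

- Where $|y_1|>h/2$ and $s>h$, the term $t\Gamma$ dominates $v$, and its Laplacian dominates $\Delta v$.
- Elsewhere in the tube, $v$ is $e^{Cm}$-proper by (4.1). Also by (4.1), it has the sign of $t\Gamma$ wherever $\Gamma\ne0$.

In both cases the sum is $e^{Cm}$-proper, which proves the claim.

*3. Restriction to $D$.* On a cell $|f(y)-f(y^0)|\le C_2/m$, with $C_2$ independent of $b$. For $b>C_2$ we therefore have $\Gamma=0$ on $D$, and

$$\|P_j\|_D\le Ch^{d/2}e^{-\alpha(b-C_2)m},\qquad\|Q_j\|_D\ge ch^{d/2}e^{-\beta(b+C_2)m}.$$

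Choose $b$ with $\alpha(b-C_2)\ge\beta(b+C_2)+3$, and put

$$\sigma_m=h^{d/2}e^{-(\beta(b+C_2)+1)m},\qquad\eta_j=\sigma_m/\|Q_j\|_D .$$

Now add the functions $v_\theta$ of all cells, choosing the digits independently. We get functions $v^{(m)}_\theta$, $\theta\in\{0,1\}^n$, with $n\asymp m^d$. Their differences are $e^{C_3m}$-proper, and $|v^{(m)}_\theta|+|\Delta v^{(m)}_\theta|\le e^{C_3m}$. The normalized $Q_j$ of all cells form an orthonormal system $g_1,\dots,g_n$ in $L_2(D)$, and

$$\Big\|v^{(m)}_\theta-\sigma_m\sum_{k=1}^n\theta_kg_k\Big\|_D\le C\sqrt n\,e^{-m}\sigma_m=o(\sigma_m).\tag{4.2}$$

*4. The equation.* Return to the original coordinates. Choose $C_4\ge C_3+2$ with $C_4(1-\gamma)\ge C_3$. For a large $m_0$, let $\mathbf U$ be the set of all functions

$$e^{-m}\cosh x_1+e^{-C_4m}v_\theta^{(m)},\qquad m\ge m_0 .$$

The difference of two of them with the same $m$ is $1$-proper. For indices $m<m'$, both the difference and its Laplacian lie between $ce^{-m}$ and $Ce^{-m}$. So all differences are $K$-proper for one constant $K$. Also $0<\Delta u\le1$ for $u\in\mathbf U$. Define

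$$g(x,z)=\min\Big\{1,\ \inf_{u\in\mathbf U}\big[\Delta u(x)+K(z-u(x))_+^\gamma\big]\Big\}.$$

This function is bounded, and it is nondecreasing and Hölder of order $\gamma$ in $z$. It is continuous, because there are finitely many $u$ for each $m$, and $u$ and $\Delta u$ tend to zero uniformly as $m\to\infty$.

Since differences are $K$-proper, $g(x,u(x))=\Delta u(x)$ for every $u\in\mathbf U$. Thus the elements of $\mathbf U$ with large $m$ belong to $\mathbf F$.

*5. The risk.* Take the least $m$ with $\sigma=e^{-C_4m}\sigma_m\le\varepsilon$. Then $m\asymp L$ and $\sigma\asymp\varepsilon$. By (4.2), $\mathbf F$ contains the vertices of an $n$-dimensional cube of side $\sigma$ in $L_2(D)$, up to errors $o(\varepsilon)$.

Given an estimator, let $\mathcal H$ be the number of wrong digits in the vertex nearest to it. Neighbouring signals are at distance at most $2\varepsilon$. So under the uniform prior, Assouad's lemma [25] gives $\mathbf E\mathcal H\ge cn$. The loss is at least

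$$\sigma\sqrt{\mathcal H}/2-o(\varepsilon)\ge\sigma\mathcal H/(2\sqrt n)-o(\varepsilon).$$

Hence $\Delta_2(\mathbf F)\ge c\sigma\sqrt n\ge c\varepsilon L^{d/2}$. ∎

**Remark 4.1** The tubes are arranged along the hyperplane $y_1=0$, which requires $d\ge3$. We do not know whether Theorem 4.1 is sharp for $d=2$. Exact constants in Theorem 2.1 for $d\ge3$ or $p\ne2$ are also not obtained here.
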